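\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\ind}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Capa}{\mathrm{Cap}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{The Price of Sign Preservation\\ in Semiparametric Double Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiparametric double reinforcement learning (DRL) makes long-term A/B tests less sensitive to intertemporal overlap by restricting the treatment--control contrast of the $Q$-function. When the restriction fails, it targets a Bellman projection. In static problems, the optimally weighted projection onto a constant contrast is efficient when the effect is constant, and is never positive when treatment benefits no one. We show that in a Markov decision process, in general, no estimand has both properties. The Bellman projection averages conditional long-term effects with signed weights, whose negative mass can grow like the horizon. On an arbitrary state space, we derive the sharp local power envelope for testing that a course of treatment benefits no initial state. The information in this problem is a potential-theoretic capacity. Its equilibrium measure is the dynamic counterpart of the overlap population, and a DRL test for that population attains the envelope. For finite irreducible chains, sign preservation removes the entire gain over nonparametric DRL as the horizon grows. On infinite state spaces, there can be a critical treatment duration beyond which no population permits root-$n$ inference, although the restricted-model bound is finite. We identify this duration and, for countable mixing chains with light tails, the exact exponent of the smallest detectable effect.
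\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} double reinforcement learning; long-term causal inference; overlap weights; negative weights; semiparametric efficiency; capacity}

\section{Introduction}
\subsection{Motivation}

Many interventions are tested for a few weeks and then deployed indefinitely. When individuals evolve as a Markov decision process (MDP), the effect of sustained deployment can be extrapolated from a short A/B test \citep{tran2024} and estimated by double reinforcement learning (DRL) \citep{kallus2022}. Precision then depends on intertemporal overlap: how often the experiment visits the states to which sustained treatment eventually leads.

\citet{vdl2025} address weak intertemporal overlap by restricting the $Q$-function. In their A/B-test model, the control $Q$-function is free and the treatment--control contrast is modeled, in the simplest case as a constant. A correct restriction can lower the efficiency bound substantially. When the restriction is wrong, their estimators target a weighted Bellman projection, which they motivate by analogy with overlap weighting.

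In a static problem, this analogy carries a strong guarantee. The projection onto a constant contrast is a convex average of conditional effects \citep{angrist1998}. With inverse-variance weights, it is the most precisely estimable such average \citep{crump2006}, and its estimator is efficient when the effect is constant. A significantly positive estimate is therefore evidence that treatment helps someone, whether or not the model holds, and this protection costs no precision.

The guarantee does not carry over to MDPs. In Example~\ref{ex:two} below, sustained treatment lowers the expected discounted outcome by either $5$ or $10$, depending on the initial state, yet the Bellman projection equals $+3.75$. One might hope to repair this with another weight, population or estimator. We therefore ask: \textit{How much of the efficiency gained by restricting the $Q$-function remains if a positive finding must imply that treatment benefits someone?}

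\subsection{Contributions}

We answer this question for two-arm experiments of any fixed length. We consider courses of treatment that continue each period with probability $\lambda$, from a single dose ($\lambda=0$) to sustained treatment ($\lambda=1$).

\begin{enumerate}
\item \textbf{Negative weights.}
Every partially linear Bellman projection is a signed average of conditional long-term effects. In a mixing experiment started from the control steady state, the default constant-contrast projection has negative mass at least of the order of the horizon whenever treatment changes the state distribution. It can have the wrong sign even when the conditional effects are nearly constant.

\item \textbf{Efficiency under sign preservation.}
We derive the local power envelope, against constant effects, over all tests of the hypothesis that no initial state benefits. Its information is a capacity, obtained from the restricted-model information by relaxing one equality to an inequality. The dual problem defines an optimal population, and DRL for that population attains the envelope. The bound requires no overlap or mixing condition.

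\item \textbf{Limits of reweighting.}
We bound the gain available from any change of population, with a sharp constant. We show that root-$n$ inference is governed by a threshold in $\lambda$, set by the growth rate of the $\chi^2$-divergence along the treated chain. Beyond it, we find the exact detection exponent for countable chains. In one example with one-step density ratios below $1.2$, the restricted-model bound is finite, while no valid test for sustained treatment consistently detects a constant benefit of size $n^{-0.28}$.
\end{enumerate}

\medskip
\noindent Section~\ref{sec:setup} defines the testing problem, and Section~\ref{sec:negative} examines the weights of Bellman projections. Section~\ref{sec:eff} derives the efficiency bound and a test that attains it. Section~\ref{sec:limits} studies this bound under weak overlap. Proofs are in the appendices.

\subsection{Related work}

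\noindent\textbf{Off-policy evaluation under weak overlap.}
The closest work is \citet{vdl2025}. They derive efficiency bounds for Bellman projections and for the restricted model, and express the projection bias as a product of two approximation errors. They do not study the sign of the projection, and our results are consistent with theirs. Their transition-domination condition forces bounded occupancy ratios, and we do not impose it.

For a fixed target whose occupancy ratio has tail index $p\in(1,2)$, \citet{mehrabi2024} obtain the rate $n^{-(1-1/p)}$ under nuisance-rate conditions. They show that it is minimax over a class of mixing MDPs, using a lower bound of \citet{hu2023}. Our exponent has the same form. Our lower bound, however, holds at each MDP satisfying our conditions, and it applies to the weaker claim that \emph{some} population benefits. Similarly, \citet{farias2022} show that unbiased estimators can have exponentially larger variance than their Differences-in-$Q$'s estimator. Our bounds require only sign preservation, which is much weaker than unbiasedness. Our case $\lambda=0$ is related to their estimator and to the infinitesimal policy effects of \citet{lai2026}.

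\medskip
\noindent\textbf{Weighted estimands and negative weights.}
Overlap weighting is due to \citet{crump2006} and \citet{li2018}. It has been extended to finite-horizon longitudinal effects \citep{mcclean2025} and to surrogate-based long-term effects \citep{ma2026}. Sign preservation is the weak causality of \citet{blandhol2022}, and for weighted estimands it amounts to nonnegative weights; see also \citet{poirier2024}. \citet{caughey2017} test the analogous null hypothesis for unit-level effects. Negative weights are familiar from fixed-effects regression \citep{dch2020}, where \citet{borusyak2024} note that the offending comparisons improve efficiency under homogeneity. To our knowledge, the exact cost of sign preservation in an MDP has not been determined before.

\medskip
\noindent\textbf{Potential theory.}
The duality in Theorem~\ref{thm:cap} is modeled on the dual description of $L^2$-capacities \citep{meyers1970,adams1996}. We prove it directly, because our operator need not be positive and our state space has no topology. The comparison behind Theorem~\ref{thm:critical} is a solidarity argument of the kind used by \citet{verejones1962}.

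\section{Problem setup}\label{sec:setup}

\subsection{Data structure and Markov model}

We observe $n$ independent copies of $O=(D,S_0,Y_0,\ldots,Y_{T-1},S_T)$, with $T$ fixed. The arm $D\in\{0,1\}$ is maintained throughout the experiment, both arms have positive probability, and states lie in a measurable space $\cS$. Given the past, $(Y_t,S_{t+1})$ is drawn from $K_D(\cdot\mid S_t)$. A \emph{model} $\PP$ consists of the law of $(S_0,D)$ and the kernels $K_0,K_1$, which are defined at every state and have uniformly bounded rewards. Let $\mu$ be the law of $S_0$, and let $P_d$ and $r_d$ be the state-transition kernel and mean reward in arm $d$. Set
\[
m_d(B):=\sum_{t<T}\PP(S_t\in B,\ D=d).
\]

Let $\cF$ denote the bounded measurable functions on $\cS$. For a signed measure $\zeta$, write $\zeta f=\int f\,d\zeta$, let $\zeta P_d$ be its image under $P_d$, and let $\|\zeta\|_{\TV}=|\zeta|(\cS)$. Write $|\zeta|_p$ for the $L^p(\mu)$-norm of $d\zeta/d\mu$, taken to be infinite if $\zeta\not\ll\mu$. For a discount factor $\gamma\in[0,1)$, the Bellman operator, normalized resolvent and $Q$-function of arm $d$ are
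\[
\cT_d:=I-\gamma P_d,\qquad R_d:=(1-\gamma)\cT_d^{-1},\qquad q_d:=\cT_d^{-1}r_d .
\]

\subsection{Inferential objective}

A \emph{$\lambda$-course} gives treatment in period $0$, continues it in each later period with probability $\lambda\in[0,1]$, and otherwise reverts permanently to control. For $\lambda<1$ we assume, as in \citet{tran2024}, that $K_d$ describes a period spent in arm $d$ regardless of earlier arms. The gain $g$ of this course over permanent control solves $g=r_1-\cT_1q_0+\gamma\lambda P_1g$, a form of the performance-difference identity \citep{kakade2002}. The expected discounted number of doses is $(1-\gamma\lambda)^{-1}$. The conditional effect per dose is therefore
\[
\Delta_\lambda:=M_\lambda(r_1-\cT_1q_0),\qquad
M_\lambda:=(1-\gamma\lambda)\sum_{t\ge0}(\gamma\lambda P_1)^t .
\]
In particular, $\Delta_1=(1-\gamma)(q_1-q_0)$. If the contrast $q_1-q_0$ is constant, then every $\Delta_\lambda$ equals the same constant $\theta$.

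Our goal is to test the hypothesis that no initial state benefits,
\[
\cN_\lambda:=\{\PP:\ \Delta_\lambda(s)\le0\text{ for all }s\in\cS\}.
\]
An estimand is \emph{sign preserving} for the $\lambda$-course if it is nonpositive on $\cN_\lambda$. The opposite sign is handled by negating rewards. Rejecting $\cN_1$ is a minimal requirement for recommending sustained treatment to any population. Rejecting $\cN_0$ says only that some dynamic policy improves on control.

\subsection{Bellman projections as reward weights}

The partially linear working model $H$ of \citet[Example~3]{vdl2025} posits $q_0=f$ and $q_1=f+b$. Here $f\in\cF$, and $b$ lies in a linear space $\mathcal B\subseteq\cF$ containing the constants. Fix weights $w_0,w_1$ bounded away from zero and infinity. In $L^2(w_0m_0)\oplus L^2(w_1m_1)$, let $(\tau_0,\tau_1)$ be the element of the closure of $\{(\cT_0f,\cT_1(f+b))\}$ that satisfies
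\begin{equation}\label{eq:riesz}
\int w_0\tau_0\,\cT_0f\,dm_0+\int w_1\tau_1\,\cT_1(f+b)\,dm_1=\mu b,
\qquad f\in\cF,\ b\in\mathcal B .
\end{equation}
The projection target is the average contrast of the weighted least-squares solution to the Bellman equations. Under their conditions, \citet[Section~4.2]{vdl2025} show that it equals
\[
\Psi_{H,w}=\sum_d\int w_d\tau_dr_d\,dm_d .
\]
We take this as its definition whenever $\tau$ exists.

Call a pair $\omega=(\omega_0,\omega_1)$ of finite signed measures \emph{balanced} if $\omega_1(\cS)=1$ and $\omega_0\cT_0=\omega_1\cT_1$. For a finite signed measure $\nu$ of total mass one, define
\[
\omega_1^{\lambda,\nu}:=\nu M_\lambda,\qquad \omega_0^{\lambda,\nu}:=\nu M_\lambda\cT_1\cT_0^{-1}.
\]
For $\lambda=1$, these are the occupancy measures $\nu R_1$ and $\nu R_0$.

\begin{lemma}[Implicit populations]\label{lem:rep}
For each $\lambda$, the map $\nu\mapsto\omega^{\lambda,\nu}$ is a bijection onto the balanced pairs, and $\omega_1^{\lambda,\nu}r_1-\omega_0^{\lambda,\nu}r_0=\nu\Delta_\lambda$. The projection pair $\omega_d:=(2d-1)(1-\gamma)w_d\tau_dm_d$ is balanced, so
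\[
(1-\gamma)\Psi_{H,w}=\nu\Delta_1\qquad\text{for }\nu=\omega_1\cT_1/(1-\gamma).
\]
For the constant contrast, the projection pair minimizes $\sum_d\int w_d^{-1}(d\omega_d/dm_d)^2\,dm_d$ over balanced pairs, and it exists whenever some balanced pair makes this criterion finite.
\end{lemma}

\section{Negative weights in Bellman projections}\label{sec:negative}

By Lemma~\ref{lem:rep}, a Bellman projection is the average effect of sustained treatment in an implicit population $\nu$. For fixed $w$, this population does not depend on the rewards. Nothing in its construction makes it nonnegative.

\begin{example}[A novelty effect]\label{ex:two}
Let $\cS=\{0,1\}$, $T=1$ and $\mu=(\frac12,\frac12)$, and assign arms by a fair coin. Control redraws the state from $\mu$, and treatment moves everyone to state $1$. The balanced pairs have $\omega_1(0)=x$ and $\omega_0(0)=x+\gamma/2$. The unweighted constant-contrast projection takes $x=\frac12-\frac\gamma4$, so
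\[
\nu=\frac{(2-\gamma,\ 2-3\gamma)}{4(1-\gamma)} .
\]
Let $\gamma=0.9$, $r_0=0$ and $r_1=(4,-1)$. Then $q_1-q_0=(-5,-10)$ and $\nu=(2.75,-1.75)$, so $\Psi_{H,w}=3.75$. With independent homoskedastic reward noise, inverse-variance weighting gives the same value. \qed
\end{example}

This behavior is typical at long horizons, as we show under the following conditions.

\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,series=cond]
\item\label{c:steady} \textit{(Steady-state randomization and one-step overlap)} $D$ is independent of $S_0$, $\mu P_0=\mu$, and $\mu P_1\le\kappa\mu$ for some $\kappa<\infty$.
\item\label{c:mix} \textit{(Uniform mixing)} For some $k\ge1$, $\epsilon>0$ and probability measures $\eta_0,\eta_1$, we have $P_d^k(s,\cdot)\ge\epsilon\eta_d$ for all $s$ and $d$.
\end{enumerate}

\begin{theorem}[Negative mass]\label{thm:neg}
Let $\omega$ be a projection pair with implicit population $\nu$, and let $N:=\nu^-(\cS)$ be its negative mass.
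\begin{enumerate}[label=(\alph*)]
\item If $N>0$, there are mean rewards bounded by $1+2/\{(1-\gamma)N\}$ for which $-1-2/N\le\Delta_1\le-1$ everywhere and $(1-\gamma)\Psi_{H,w}=+1$.
\item Under Condition~\ref{c:mix}, for $d=0,1$,
\[
1+N\ \ge\ \frac{\epsilon}{2k}\,\frac{\|\omega_d-\mu R_d\|_{\TV}}{1-\gamma}.
\]
\item Suppose Conditions~\ref{c:steady} and~\ref{c:mix} hold and $\mu P_1\ne\mu$. For the constant contrast and $w\equiv1$, we have $\liminf_{\gamma\uparrow1}(1-\gamma)N>0$.
\end{enumerate}
\end{theorem}

A restriction gains precision by moving the reward weights $\omega_d$ away from the occupancy measures $\mu R_d$. By part (b), a move of fixed size requires negative mass of the order of the horizon, for every contrast space and weight. By part (c), the default projection makes such a move. Part (a) then gives uniformly bounded rewards for which all conditional effects are $-1+O(1-\gamma)$ while the normalized projection is $+1$.

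When $\omega_1\ge0$, the negative mass has a concrete meaning. Since $(1-\gamma)\nu=\omega_1-\gamma\omega_1P_1$, the measure $(1-\gamma)\nu^-$ has a density $\chi\in[0,1]$ with respect to $\gamma\omega_1P_1$. Hence
\[
\omega_1=(1-\gamma)\nu^++(1-\chi)\cdot\gamma\omega_1P_1 .
\]
This is the flow equation of a treatment that starts from $\nu^+$ and is \emph{withdrawn} with probability $\chi(s)$ on arrival at $s$. Its expected discounted length is $\{(1-\gamma)(1+N)\}^{-1}$, which stays bounded in the setting of part (c).

\section{Efficiency theory under sign preservation}\label{sec:eff}

We now allow arbitrary estimands and tests. We evaluate them where the constant-contrast restriction is true, which is the case most favorable to it.

\subsection{Capacity and the optimal population}

\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,resume=cond]
\item\label{c:base} \textit{(Nondegenerate reference model)} Under $\PP$, we have $q_0=q_1=:q$ and $\inf_{s,d}\sigma_d^2(s)>0$, where $\sigma_d^2(s):=\int\{y+\gamma q(s')-q(s)\}^2K_d(dy,ds'\mid s)$.
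\end{enumerate}
Let $\PP_\theta$ be obtained from $\PP$ by adding $\theta$ to every treated reward, so that $\Delta_\lambda\equiv\theta$. Every nondegenerate model with a constant contrast has this form. For a balanced pair, let
\[
V(\omega):=\sum_d\int\sigma_d^2\Big(\frac{d\omega_d}{dm_d}\Big)^2dm_d ,
\]
with $V(\omega)=\infty$ if a density fails to exist. Define
\[
V_H:=\inf_{\omega\text{ balanced}}V(\omega),\qquad
V_\lambda:=\inf_{\nu\text{ a probability}}V(\omega^{\lambda,\nu}),\qquad
V_{\rm np}:=V(\omega^{1,\mu}).
\]
In per-dose units, $V_{\rm np}$ is the nonparametric DRL bound. By Lemma~\ref{lem:rep} with $w_d=\sigma_d^{-2}$, $V_H$ is the constant-contrast bound of \citet[Theorem~4]{vdl2025}. The constraint defining $V_\lambda$ is $\omega_1\ge\gamma\lambda\omega_1P_1$. It implies $\omega_1\ge0$ and tightens as $\lambda$ grows, so
\[
V_H\le V_0\le V_\lambda\le V_1\le V_{\rm np}.
\]
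For $u=(u_0,u_1)\in\cF^2$, set
\[
\|u\|^2:=\sum_d\int\frac{u_d^2}{\sigma_d^2}\,dm_d,\qquad
\cL_\lambda u:=M_\lambda(u_1+\cT_1\cT_0^{-1}u_0).
\]
For sustained treatment, $\cL_1u=R_0u_0+R_1u_1$.

\begin{theorem}[Capacity formula]\label{thm:cap}
Suppose Condition~\ref{c:base} holds. For every $\lambda\in[0,1]$,
\[
\frac1{V_H}=\inf\{\|u\|^2:\cL_\lambda u=1\},\qquad
\frac1{V_\lambda}=\Capa_\lambda:=\inf\{\|u\|^2:\cL_\lambda u\ge1\},
\]
where the constraints hold at every state and $1/\infty=0$. If $V_\lambda<\infty$, a unique probability measure $\nu_\lambda$ attains it.
\end{theorem}

We call $\nu_\lambda$ the \emph{equilibrium population}. Raising control rewards by $u_0$ and lowering treated rewards by $u_1$ lowers the conditional effects by $\cL_\lambda u$. The restricted model must guard only against perturbations that cancel a unit effect exactly. A sign-preserving procedure must also guard against those that overshoot.

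When $\gamma=0$, the constraint is $u_0+u_1\ge1$, so overshooting never helps and $V_\lambda=V_H$. For $T=1$ and propensity score $e$, we recover the overlap population of \citet{crump2006}, $\nu_\lambda\propto\{\sigma_0^2/(1-e)+\sigma_1^2/e\}^{-1}\mu$. When $\gamma\lambda>0$, a large loss at a rarely observed state lowers the effect at every state that leads to it, and overshooting can be far cheaper.

\subsection{The power envelope}

Call a sequence of models $(\QQ_n)$ \emph{local} if it shares the law of $(S_0,D)$ with $\PP$ and, for some $\theta_n=O(n^{-1/2})$, its kernels have densities $1+O(n^{-1/2})$, uniformly, with respect to those of $\PP_{\theta_n}$. Tests $\phi_n$ are \emph{locally valid} for $\cN_\lambda$ at level $\alpha$ if $\limsup_nE_{\QQ_n}\phi_n\le\alpha$ along every local sequence in $\cN_\lambda$. This is weaker than uniform validity, and the tests may depend on $\PP$. Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

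\begin{theorem}[Efficiency bound under sign preservation]\label{thm:env}
Suppose Condition~\ref{c:base} holds, and fix $\lambda\in[0,1]$.
\begin{enumerate}[label=(\alph*)]
\item If $\phi_n$ is locally valid for $\cN_\lambda$ at level $\alpha\in(0,1)$, then for every $h>0$,
\[
\limsup_nE_{\PP_{h/\sqrt n}}\phi_n\le\Phi\big(h\sqrt{\Capa_\lambda}-z_{1-\alpha}\big).
\]
\item Let $\Theta$ be any estimand that is nonpositive on $\cN_\lambda$ and satisfies $\Theta(\PP_\theta)=\theta$. If $\sqrt n\{\widehat\Theta_n-\Theta(\QQ_n)\}\rightsquigarrow N(0,v)$ along every local sequence, with $0<v<\infty$, then $v\ge V_\lambda$.
\end{enumerate}
\end{theorem}

When $V_H$ is finite, the restricted-model bound is therefore compatible with sign preservation for sustained treatment only if the implicit population of the optimally weighted projection is already nonnegative. Otherwise, every test with the restricted-model power over-rejects along some local sequence in which no initial state benefits. This includes tests that select the working model from the data.

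\subsection{Doubly robust inference for the equilibrium population}

The envelope is attained by applying the DRL construction of \citet{kallus2022} to an estimate of $\nu_\lambda$. For $f,g\in\cF$, define the residual
\[
\xi_t^{f,g}:=Y_t+\gamma f(S_{t+1})-f(S_t)+D\{\gamma\lambda g(S_{t+1})-g(S_t)\}.
\]
Its conditional means in the two arms are
\[
e_0^{f,g}:=r_0-\cT_0f,\qquad e_1^{f,g}:=r_1-\cT_1f-(I-\gamma\lambda P_1)g .
\]
Both vanish at $f=q_0$ and $g=\Delta_\lambda/(1-\gamma\lambda)$. Let $\hat f,\hat g\in\cF$ estimate these functions, let $\hat\nu$ be a probability measure, and let $\hat\rho_d$ estimate $d\omega_d^{\lambda,\hat\nu}/dm_d$. Set
\[
\hat\psi(O):=(2D-1)\sum_{t<T}\hat\rho_D(S_t)\,\xi_t^{\hat f,\hat g},\qquad
\hat\theta:=(1-\gamma\lambda)\hat\nu\hat g+\frac1n\sum_{i=1}^n\hat\psi(O_i).
\]
The test rejects when $\sqrt n\,\hat\theta>z_{1-\alpha}\hat v^{1/2}$, where $\hat v$ is the sample variance of the $\hat\psi(O_i)$. In the next conditions, population quantities are evaluated along a sequence of models $\QQ_n$.

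\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,resume=cond]
\item\label{c:split} \textit{(Independent training)} $(\hat\nu,\hat\rho_0,\hat\rho_1,\hat f,\hat g)$ is independent of the analysis sample.
\item\label{c:cons} \textit{(Score consistency)} $\|\hat\psi-\psi\|_{L^2(\QQ_n)}=o_p(1)$ for a fixed $\psi$, where $\psi^2$ is uniformly integrable under $(\QQ_n)$ and $\operatorname{Var}_{\QQ_n}(\psi)\to v\in(0,\infty)$.
\item\label{c:rate} \textit{(Product remainder)} $(\hat\rho_dm_d-\omega_d^{\lambda,\hat\nu})\,e_d^{\hat f,\hat g}=o_p(n^{-1/2})$ for $d=0,1$.
\end{enumerate}
Condition~\ref{c:rate} follows from the usual product of $L^2$ rates for the weights and the Bellman errors. No rate is required of $\hat\nu$.

\begin{theorem}[Attainment]\label{thm:attain}
\begin{enumerate}[label=(\alph*)]
\item Under Conditions~\ref{c:split}--\ref{c:rate}, $\sqrt n(\hat\theta-\hat\nu\Delta_\lambda)\rightsquigarrow N(0,v)$ and $\hat v\to_pv$. The test has asymptotic size at most $\alpha$ if $\QQ_n\in\cN_\lambda$, and limiting power $\Phi(h/\sqrt v-z_{1-\alpha})$ if $\QQ_n=\PP_{h/\sqrt n}$.
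\item Suppose Condition~\ref{c:base} holds and $V_\lambda<\infty$. With $\hat\nu=\nu_\lambda$ and the other nuisances fixed at their values under $\PP$, the three conditions hold with $v=V_\lambda$ along every local sequence. Hence the bounds in Theorem~\ref{thm:env} are sharp.
\item Suppose Condition~\ref{c:base} holds, $\cS$ is finite, and every $m_d(s)$ is positive. Then the conclusion of (b) holds for tabular plug-in estimates of $\nu_\lambda$ and all other nuisances, trained on $\lceil n^{2/3}\rceil$ held-out trajectories.
\end{enumerate}
\end{theorem}

Validity uses only that $\hat\nu$ is a probability measure, so that $\hat\nu\Delta_\lambda\le0$ under the null. A poor estimate of the equilibrium population therefore affects only power, provided the nuisance conditions hold.

\section{Limits of reweighting under weak intertemporal overlap}\label{sec:limits}

In a static problem, poor overlap can be avoided by giving no weight to the affected states. In an MDP, a population that starts elsewhere can still reach them. This section quantifies the consequences for $V_\lambda$.

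\subsection{The gain from changing the population}

\begin{theorem}[Maximal gain]\label{thm:gain}
Suppose Condition~\ref{c:base} holds. Then $V_1\ge c_\gamma^2V_{\rm np}$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item If $P_d(s,\cdot)\ge\epsilon\mu$ for all $s$ and $d$, one may take $c_\gamma=\gamma\epsilon/(1-\gamma+\gamma\epsilon)$. This constant cannot be improved.
\item If $\cS$ is finite and $P_0,P_1$ are irreducible, one may take constants $c_\gamma$, depending only on $(\mu,P_0,P_1,\gamma)$, with $c_\gamma\to1$ as $\gamma\uparrow1$.
\end{enumerate}
\end{theorem}

Case (a) describes turnover, in which each individual is replaced by a fresh draw from $\mu$ with probability $\epsilon$ per period. With $\gamma=0.99$ and $\epsilon=0.05$, no estimator covered by Theorem~\ref{thm:env}(b) with $\lambda=1$ reduces the standard error of nonparametric DRL by more than $17\%$. A projection that achieves more must use negative weights.

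\subsection{A critical treatment duration}

\begin{enumerate}[label=\textbf{(C\arabic*)},ref=C\arabic*,resume=cond]
\item\label{c:irr} \textit{(Irreducibility)} There is a probability measure $\eta$ such that every probability measure $\nu$ satisfies $\nu P_1^j\ge c\eta$ for some $j\ge0$ and $c>0$, which may depend on $\nu$.
\end{enumerate}
On a countable space, this holds if some state can be reached from every state. Condition~\ref{c:mix} implies it with $\eta=\eta_1$. For $1\le p<\infty$, define the growth rate
\[
\Gamma_p:=\limsup_{t\to\infty}|\eta P_1^t|_p^{1/t}.
\]
Thus $\Gamma_2^2$ is the exponential growth factor of $1+\chi^2(\eta P_1^t\,\|\,\mu)$.

\begin{theorem}[Critical duration]\label{thm:critical}
Suppose Conditions~\ref{c:steady}, \ref{c:base} and~\ref{c:irr} hold. Then $V_H\le V_0<\infty$, and $V_\lambda<\infty$ if and only if $|\eta M_\lambda|_2<\infty$. In particular,
\[
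V_\lambda<\infty\quad\text{if }\gamma\lambda\Gamma_2<1,\qquad\qquad
V_\lambda=\infty\quad\text{if }\gamma\lambda\Gamma_2>1 .
\]
\end{theorem}

A single population thus decides whether any population admits root-$n$ inference. Beyond $\lambda_*=1/(\gamma\Gamma_2)$, every locally valid test has limiting power at most $\alpha$ against every constant effect of order $n^{-1/2}$. No trimming or reweighting of the initial states can change this. The restricted-model bound is finite on both sides of the threshold.

\subsection{Detection rates beyond the threshold}

Fix a constant $\bar Y$ that exceeds the reward bound of $\PP$ by at least one. Call tests $\phi_n$ \emph{honest} if $E_\QQ\phi_n\le\alpha$ for every $n$ and every $\QQ\in\cN_\lambda$ with rewards bounded by $\bar Y$. The transitions and design of $\QQ$ are unrestricted. Define
\[
p_\lambda:=\sup\{p\ge1:\gamma\lambda\Gamma_p<1\},\qquad
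a_\lambda:=\min\Big\{\frac12,\ 1-\frac1{p_\lambda}\Big\}.
\]

\begin{theorem}[Detection exponent]\label{thm:rate}
Suppose Conditions~\ref{c:steady}--\ref{c:base} hold, and take $\eta=\eta_1$.
\begin{enumerate}[label=(\alph*)]
\item For $a>a_\lambda$, all honest tests satisfy $\liminf_nE_{\PP_{n^{-a}}}\phi_n\le\alpha$.
\item Suppose also that $\cS$ is countable and $\sum_s\mu(s)^b<\infty$ for every $b>0$. There are honest tests, depending only on $(\gamma,\lambda,\alpha,\bar Y)$, with $E_{\PP_{n^{-a}}}\phi_n\to1$ for every $0<a<a_\lambda$.
\end{enumerate}
\end{theorem}

The test in (b) inverts a confidence set for the MDP and requires no nuisance-rate condition. The same set bounds the average effect $\eta\Delta_\lambda$ to within $o(n^{-a})$. Under turnover one can take $\eta=\mu$. Showing that treatment helps someone, even when it helps every state equally, then has the same exponent as estimating its average effect nonparametrically.

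\begin{example}[Engagement streaks]\label{ex:streak}
Let $s\in\{0,1,\ldots\}$ count consecutive active periods. In arm $d$, the streak grows by one with probability $\beta_d$ and otherwise resets to zero, where $0<\beta_0<\beta_1<1$. Randomize from the control steady state $\mu(s)=(1-\beta_0)\beta_0^s$, and take any rewards satisfying Condition~\ref{c:base}. Condition~\ref{c:steady} holds with $\kappa=\beta_1/\beta_0$, and Condition~\ref{c:mix} holds with $\eta_d$ the point mass at zero. Since $\eta M_\lambda(s)=(1-\gamma\lambda\beta_1)(\gamma\lambda\beta_1)^s$,
\[
V_\lambda<\infty\iff\gamma\lambda\beta_1<\sqrt{\beta_0},\qquad
a_\lambda=\min\Big\{\frac12,\ \frac{\log(\gamma\lambda\beta_1)}{\log\beta_0}\Big\}.
\]
Take $\beta_0=0.8$, $\beta_1=0.95$ and $\gamma=0.99$. Then $\kappa<1.19$ and $V_H<\infty$. The threshold is $\lambda_*\approx0.951$, which corresponds to a mean course length of about $20$ periods. For sustained treatment, $a_1\approx0.275$. These values are the same for every fixed experiment length $T$. \qed
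\end{example}

\section{Conclusion}

In static problems, fitting a constant effect and moving to the overlap population are the same operation. In an MDP, they have different efficiency bounds, $V_H$ and $V_1$, and the first can be finite when the second is not. The additional precision of the Bellman projection relies on the working restriction even for the sign of the conclusion. The negative mass of the implicit population measures this reliance and can be reported with the estimate. When the restriction is in doubt, the equilibrium population gives the most precise sign-preserving alternative. If its bound is still too large, one must shorten the course being evaluated or change the design.

Some questions remain open. On general state spaces, attaining the envelope with estimated nuisances relies on Conditions~\ref{c:cons} and~\ref{c:rate}. Our matching upper bound for the exponent covers countable spaces, and we make no claim about the computational cost of that test. It would also be useful to optimize over state-dependent withdrawal rules and to let $T$ grow with $n$.

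\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Technical lemmas}

Throughout the appendices, $\bar\gamma:=\gamma\lambda$, and a superscript $\QQ$ denotes evaluation under the model $\QQ$.

\subsection{Representation identities}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
The kernel $M_\lambda$ preserves total mass and has inverse $(I-\bar\gamma P_1)/(1-\bar\gamma)$. Balance determines $\omega_0$ from $\omega_1$. This gives the bijection. Since $\omega_0r_0=\omega_0\cT_0q_0=\omega_1\cT_1q_0$,
\[
\omega_1r_1-\omega_0r_0=\nu M_\lambda(r_1-\cT_1q_0)=\nu\Delta_\lambda .
\]
For the projection pair, \eqref{eq:riesz} with $b=0$ says that $\omega_0\cT_0=\omega_1\cT_1$. With $(f,b)=(0,1)$, it says that $\omega_1(\cS)=1$. When $\mathcal B$ consists of the constants, these two statements are equivalent to \eqref{eq:riesz}. If \eqref{eq:riesz} has a solution in the Hilbert space, its orthogonal projection onto the closed span of the Bellman images is the unique solution in that span, and is the solution of least norm. The squared norm of a solution is $(1-\gamma)^{-2}$ times the stated criterion.
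\end{proof}

\begin{lemma}[Residual identity]\label{lem:resid}
For $\omega=\omega^{\lambda,\nu}$ and all $f,g\in\cF$,
\[
\nu\Delta_\lambda=(1-\bar\gamma)\nu g+\omega_1e_1^{f,g}-\omega_0e_0^{f,g}.
\]
\end{lemma}

\begin{proof}
The terms in $f$ cancel by balance. The terms in $g$ cancel because $\omega_1(I-\bar\gamma P_1)=(1-\bar\gamma)\nu$. What remains is $\omega_1r_1-\omega_0r_0=\nu\Delta_\lambda$.
\end{proof}

\subsection{Tilted models}

Assume Condition~\ref{c:base}. For $u\in\cF^2$, let $\QQ(\theta,\delta,u)$ be obtained from $\PP_\theta$ by multiplying its kernels by $1+\delta W$, where
\[
W(s,d,y,s'):=(1-2d)\,\frac{u_d(s)}{\sigma_d^2(s)}\,\{y-\theta d+\gamma q(s')-q(s)\}.
\]
Under $\PP_\theta$, the residual in braces is bounded, with conditional mean zero and conditional variance $\sigma_d^2(s)$. The tilt therefore defines a model whenever $\delta\max_d\|u_d\|_\infty$ is below a constant depending only on $\PP$.

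\begin{lemma}[Effects and likelihood ratios]\label{lem:tilt}
For $\QQ=\QQ(\theta,\delta,u)$, we have $\Delta_\lambda^\QQ=\theta-\delta\cL_\lambda^\QQ u$. If $u$ is fixed and $\sqrt n\,\delta_n\to c\in[0,\infty)$, then under $\PP_{\theta_n}$ the $n$-sample log-likelihood ratio of $\QQ(\theta_n,\delta_n,u)$ to $\PP_{\theta_n}$ converges in law to $N(-c^2\|u\|^2/2,\ c^2\|u\|^2)$.
\end{lemma}

\begin{proof}
Integrating $y+\gamma q(s')-q(s)$ against the tilted kernels gives
\[
r_0^\QQ-\cT_0^\QQ q=\delta u_0,\qquad r_1^\QQ-\cT_1^\QQ q=\theta-\delta u_1 .
\]
Hence $q_0^\QQ=q+\delta(\cT_0^\QQ)^{-1}u_0$ and
\[
r_1^\QQ-\cT_1^\QQ q_0^\QQ=\theta-\delta\{u_1+\cT_1^\QQ(\cT_0^\QQ)^{-1}u_0\}.
\]
Applying $M_\lambda^\QQ$ proves the first claim.

Let $W_t$ be the value of $W$ at transition $t$. One trajectory contributes
\[
\sum_{t<T}\log(1+\delta_nW_t)=\delta_n\sum_{t<T}W_t-\frac{\delta_n^2}2\sum_{t<T}W_t^2+O(\delta_n^3).
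\]
Under $\PP_\theta$, the $W_t$ are bounded martingale differences whose joint law does not depend on $\theta$. Thus $E(\sum_tW_t)^2=E\sum_tW_t^2=\|u\|^2$. The central limit theorem and the law of large numbers give the second claim.
\end{proof}

\subsection{Integrability of occupancy measures}

\begin{lemma}[Norm comparison]\label{lem:norm}
Under Condition~\ref{c:steady}, each $m_d$ lies between two positive multiples of $\mu$. For $1\le p\le\infty$, we have $|\zeta P_0|_p\le|\zeta|_p$ and $|\zeta P_1|_p\le\kappa|\zeta|_p$, and every balanced pair satisfies $|\omega_0|_p\le(1+\kappa)(1-\gamma)^{-1}|\omega_1|_p$.
\end{lemma}

\begin{proof}
We have $m_d=\PP(D=d)\sum_{t<T}\mu P_d^t$, with $\mu P_0^t=\mu$ and $\mu P_1^t\le\kappa^t\mu$. Let $p'$ be conjugate to $p$. By Jensen's inequality, $P_0$ and $P_1$ act on $L^{p'}(\mu)$ with norms at most $1$ and $\kappa^{1/p'}\le\kappa$. Duality gives the bounds for measures. The last claim follows from $\omega_0=\omega_1\cT_1\sum_t\gamma^tP_0^t$.
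\end{proof}

\begin{lemma}[Critical moment]\label{lem:moment}
Suppose Conditions~\ref{c:steady} and~\ref{c:irr} hold. Then $|\eta M_\lambda|_p$ is finite if $\bar\gamma\Gamma_p<1$ and infinite if $\bar\gamma\Gamma_p>1$. Moreover, $p_\lambda>1$, and $|\eta M_\lambda|_p$ is finite for $p<p_\lambda$ and infinite for $p>p_\lambda$.
\end{lemma}

\begin{proof}
Condition~\ref{c:irr} with $\nu=\mu$ gives $\eta\le C\mu$. Thus $|\eta P_1^t|_1=1$ and $|\eta P_1^t|_\infty\le C\kappa^t$. It follows that $1\le\Gamma_p\le\kappa^{1-1/p}$, and hence $p_\lambda>1$. All terms in the series for $\eta M_\lambda$ are nonnegative, so
\[
\sup_t\bar\gamma^t|\eta P_1^t|_p\le\frac{|\eta M_\lambda|_p}{1-\bar\gamma}\le\sum_t\bar\gamma^t|\eta P_1^t|_p .
\]
This proves the first claim. It also settles $p<p_\lambda$, because $\Gamma_p$ is nondecreasing in $p$.

For $p>p_\lambda$, choose $\tilde p\in(p_\lambda,p)$, so that $\Gamma_{\tilde p}\ge1/\bar\gamma>1$. Interpolation between $L^1$ and $L^p$ gives $\Gamma_{\tilde p}\le\Gamma_p^{\,b}$ with $b=(1-1/\tilde p)/(1-1/p)<1$. Therefore $\Gamma_p>\Gamma_{\tilde p}\ge1/\bar\gamma$.
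\end{proof}

\section{Proofs for negative weights}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
(a) Let $B$ be the negative set in a Hahn decomposition of $\nu$, so that $\nu(B)=-N$. Take $r_0=0$ and
\[
r_1=-1-\frac{2}{(1-\gamma)N}\,\cT_1\ind_B .
\]
The reward bound follows from $|\cT_1\ind_B|\le1$. We have $\Delta_1=R_1r_1=-1-(2/N)\ind_B$, and therefore $\nu\Delta_1=1$.

(b) Under Condition~\ref{c:mix}, every signed measure $\zeta$ of mass zero satisfies
\begin{equation}\label{eq:doeblin}
\|\zeta P_d^t\|_{\TV}\le(1-\epsilon)^{\lfloor t/k\rfloor}\|\zeta\|_{\TV}.
\end{equation}
Hence $\|\zeta R_d\|_{\TV}\le(1-\gamma)(k/\epsilon)\|\zeta\|_{\TV}$. Apply this to $\zeta=\nu-\mu$, whose norm is at most $2+2N$.

(c) Constants in this part do not depend on $\gamma$. Let $\bar\mu:=T^{-1}\sum_{t<T}\mu P_1^t$, so that $m_1\propto\bar\mu$ and $m_0\propto\mu$. Set
\[
\zeta:=\bar\mu\cT_1-\mu\cT_0,\qquad \tilde a:=\zeta\cT_0^{-1}.
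\]
The measure $\zeta$ has mass zero and $|\zeta|_\infty\le C$. By \eqref{eq:doeblin} and Lemma~\ref{lem:norm},
\[
|\tilde a|_4\le\sum_t|\zeta P_0^t|_1^{1/4}\,|\zeta P_0^t|_\infty^{3/4}\le C .
\]
The pair $(\mu+\tilde a,\bar\mu)$ is balanced and has square-integrable densities, so the projection pair $\omega$ exists.

Write $a_0:=\omega_0-\mu$ and $a_1:=\omega_1-\bar\mu$, and let $\langle\cdot,\cdot\rangle_d$ be the $L^2(m_d)$ inner product of densities with respect to $m_d$. The measures $a_0,a_1,\tilde a$ have mass zero, so they are orthogonal to multiples of the corresponding $m_d$. The first-order condition for the minimum in Lemma~\ref{lem:rep}, in the direction $(a_0-\tilde a,a_1)$, is therefore
\[
\mathcal E:=\langle a_0,a_0\rangle_0+\langle a_1,a_1\rangle_1=\langle a_0,\tilde a\rangle_0 .
\]
By H\"older's inequality and interpolation,
\[
\mathcal E\le C|a_0|_{4/3}|\tilde a|_4\le C|a_0|_1^{1/2}|a_0|_2^{1/2}\le C|a_0|_1^{1/2}\mathcal E^{1/4}.
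\]
Thus $\|a_0\|_{\TV}\ge c\,\mathcal E^{3/2}$. Balance gives $\zeta=a_0\cT_0-a_1\cT_1$, so $\|\zeta\|_{\TV}\le C\mathcal E^{1/2}$. Since $\mu R_0=\mu$, we obtain
\[
\|\omega_0-\mu R_0\|_{\TV}\ge c\|\zeta\|_{\TV}^3 .
\]
As $\gamma\uparrow1$, $\zeta\to(\mu-\mu P_1^T)/T$. If this limit were zero, then $\mu P_1-\mu=(\mu P_1-\mu)P_1^{jT}$ for every $j$, and \eqref{eq:doeblin} would force $\mu P_1=\mu$. The limit is therefore nonzero, and part (b) completes the proof.
\end{proof}

\section{Proofs for the efficiency theory}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $\mathcal H:=L^2(\sigma_0^{-2}m_0)\oplus L^2(\sigma_1^{-2}m_1)$, in which $\cF^2$ is dense. The continuous linear functionals on $\mathcal H$ are exactly the maps $u\mapsto\omega_0u_0+\omega_1u_1$ with $V(\omega)<\infty$. The squared norm of such a functional is $V(\omega)$.

\smallskip\noindent\textbf{Equality constraint.}
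We have $\cL_\lambda u=1$ if and only if $u=(\cT_0f,1-\cT_1f)$ for some $f\in\cF$. The infimum is thus the squared distance from $(0,1)$ to the subspace $\{(-\cT_0f,\cT_1f):f\in\cF\}$. Balanced pairs of finite variance are the continuous functionals that vanish on this subspace and equal one at $(0,1)$. The least norm of such a functional is the reciprocal of the distance, and none exists if the distance is zero.

\smallskip\noindent\textbf{Weak duality.}
For a probability measure $\nu$ and $\omega=\omega^{\lambda,\nu}$,
\begin{equation}\label{eq:adj}
\nu\cL_\lambda u=\omega_0u_0+\omega_1u_1 .
\end{equation}
If $\cL_\lambda u\ge1$ and $V(\omega)<\infty$, this gives $1\le V(\omega)^{1/2}\|u\|$. Hence $\Capa_\lambda\ge1/V_\lambda$, which settles the case $\Capa_\lambda=0$.

\smallskip\noindent\textbf{Strong duality.}
Suppose $\Capa_\lambda>0$. For $g\in\cF$, define
\[
J(g):=\inf\{\|u\|:u\in\cF^2,\ \cL_\lambda u\ge g\}.
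\]
This is finite because $\cL_\lambda(0,1)=1$. It is sublinear, vanishes when $g\le0$, and satisfies $J(1)^2=\Capa_\lambda$. By the Hahn--Banach theorem, there is a linear functional $\ell\le J$ on $\cF$ with $\ell(1)=J(1)$. It is positive, since $\ell(g)\le J(g)=0$ for $g\le0$.

Because $\cL_\lambda(0,\ind_B)=M_\lambda\ind_B\ge(1-\bar\gamma)\ind_B$,
\[
0\le\ell(\ind_B)\le(1-\bar\gamma)^{-1}\|(0,\ind_B)\| .
\]
The right side tends to zero along any sequence of sets decreasing to the empty set. Thus $\nu(B):=\ell(\ind_B)/J(1)$ is a countably additive probability measure. Uniform approximation by simple functions gives $\ell(g)=J(1)\,\nu g$ on $\cF$.

Finally, $\ell(\pm\cL_\lambda u)\le J(\cL_\lambda(\pm u))\le\|u\|$. By \eqref{eq:adj}, the functional defined by $\omega^{\lambda,\nu}$ has norm at most $1/J(1)$. Hence $V(\omega^{\lambda,\nu})\le1/\Capa_\lambda$, which proves equality and attainment. The minimizer is unique because $V$ is strictly convex where finite and $\nu\mapsto\omega^{\lambda,\nu}$ is affine and injective.
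\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
(a) Fix $u\in\cF^2$ with $\cL_\lambda u\ge1$, and fix $c>h$. Let $\QQ_n:=\QQ(h/\sqrt n,c/\sqrt n,u)$, which is a local sequence. Its state kernels differ from $P_d$ by $O(n^{-1/2})$ in operator norm on $(\cF,\|\cdot\|_\infty)$. The resolvent identity then gives $\|\cL_\lambda^{\QQ_n}u-\cL_\lambda u\|_\infty=O(n^{-1/2})$. By Lemma~\ref{lem:tilt},
\[
\sup_s\Delta_\lambda^{\QQ_n}(s)\le\frac{h-c}{\sqrt n}+O(n^{-1}),
\]
so $\QQ_n\in\cN_\lambda$ for all large $n$. Hence $\limsup_nE_{\QQ_n}\phi_n\le\alpha$.

The Gaussian limit in Lemma~\ref{lem:tilt}, Le Cam's third lemma and the Neyman--Pearson lemma \citep[Chapters~6 and~15]{vdv1998} now give
\[
\limsup_nE_{\PP_{h/\sqrt n}}\phi_n\le\Phi(c\|u\|-z_{1-\alpha}).
\]
If $\|u\|=0$, the likelihood ratio tends to one and the same bound holds. Let $c\downarrow h$ and take the infimum over $u$.

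(b) The test that rejects when $\sqrt n\,\widehat\Theta_n>z_{1-\alpha}\sqrt v$ is locally valid and has limiting power $\Phi(h/\sqrt v-z_{1-\alpha})$. Part (a) and Theorem~\ref{thm:cap} give $v\ge V_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
(a) Condition on the training data, and write $\hat e_d:=e_d^{\hat f,\hat g}$. Then $E_{\QQ_n}\hat\psi=\int\hat\rho_1\hat e_1\,dm_1-\int\hat\rho_0\hat e_0\,dm_0$. By Lemma~\ref{lem:resid},
\[
\hat\theta-\hat\nu\Delta_\lambda
=\frac1n\sum_{i=1}^n\{\hat\psi(O_i)-E_{\QQ_n}\hat\psi\}
+\sum_d(2d-1)(\hat\rho_dm_d-\omega_d^{\lambda,\hat\nu})\,\hat e_d .
\]
The last sum is $o_p(n^{-1/2})$ by Condition~\ref{c:rate}. By conditional Chebyshev's inequality and Condition~\ref{c:cons}, replacing $\hat\psi$ by $\psi$ changes the first sum by $o_p(n^{-1/2})$. Uniform integrability gives the Lindeberg condition and the law of large numbers for $\psi$ and $\psi^2$. The same replacement changes $\hat v^{1/2}$ by $o_p(1)$. This proves both limits. The claims about the test follow because $\hat\nu\Delta_\lambda\le0$ on $\cN_\lambda$ and $\hat\nu\Delta_\lambda=\theta$ under $\PP_\theta$.

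(b) Here $\hat f=q$, $\hat g=0$ and $\hat\rho_d=\rho_d:=d\omega_d^{\lambda,\nu_\lambda}/dm_d$, all evaluated under $\PP$. Let $\psi$ be the resulting score. Under $\PP$, it is a sum of martingale differences with variance $V_\lambda$. Its law under $\PP_{\theta_n}$ is that of $\psi+\theta_nD\sum_t\rho_1(S_t)$ under $\PP$, and this variable converges to $\psi$ in $L^2(\PP)$. Along a local sequence, $d\QQ_n/d\PP_{\theta_n}=1+O(n^{-1/2})$ uniformly on trajectories. Condition~\ref{c:cons} follows with $v=V_\lambda$.

Along the same sequence, $\|\hat e_d\|_\infty=O(n^{-1/2})$. Both $\rho_dm_d^{\QQ_n}$ and the measure $\omega_d^{\lambda,\nu_\lambda}$ computed under $\QQ_n$ are within $O(n^{-1/2})$ of $\rho_dm_d$ in total variation. The first bound uses the likelihood ratio, and the second uses the resolvent identity. The remainder in Condition~\ref{c:rate} is thus $O(n^{-1})$. The test attains the bound in Theorem~\ref{thm:env}(a), and $\hat\theta$ attains the bound in Theorem~\ref{thm:env}(b) for $\Theta=\nu_\lambda\Delta_\lambda$.

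(c) The tabular estimates of $m_d$, $P_d$ and $r_d$ are means, or ratios of means, of bounded independent variables, with denominators whose expectations are bounded away from zero. Their errors are $O_p(n^{-1/3})$. The plug-in estimates of $q_0$, $\Delta_\lambda$ and $d\omega_d^{\lambda,\nu}/dm_d$ are smooth functions of them and have errors of the same order, uniformly over probability vectors $\nu$. The remainder is therefore $O_p(n^{-2/3})$.

The cell means of the squared fitted residuals converge in probability to $\sigma_d^2$. Hence the estimated criterion $\nu\mapsto V(\omega^{\lambda,\nu})$ converges uniformly on the simplex, and its minimizer $\hat\nu$ converges to the unique minimizer $\nu_\lambda$. It follows that $\hat\psi$ converges uniformly, in probability, to the score in (b). The held-out fraction of the sample tends to zero and does not affect the limit.
\end{proof}

\section{Proofs for the limits of reweighting}

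\begin{proof}[Proof of Theorem~\ref{thm:gain}]
It suffices to show that $\nu R_d\ge c_\gamma\,\mu R_d$ for every probability measure $\nu$ and both arms.

(a) Define the nonnegative kernels $\tilde P_d(s,\cdot):=P_d(s,\cdot)-\epsilon\mu$ and $U_d:=\sum_t\gamma^t\tilde P_d^t$. The probability measure $\nu R_d$ solves
\[
\nu R_d=(1-\gamma)\nu+\gamma\epsilon\mu+\gamma\,\nu R_d\tilde P_d .
\]
Thus $\nu R_d=\{(1-\gamma)\nu+\gamma\epsilon\mu\}U_d\ge\gamma\epsilon\,\mu U_d$, while $\mu R_d=(1-\gamma+\gamma\epsilon)\mu U_d$.

For sharpness, take a randomized design on $\{0,1\}$ with $\mu$ uniform, zero mean rewards and $\tilde P_d=(1-\epsilon)I$. Then $\mu R_d=\mu$. For $\nu$ concentrated at $0$, we have $\nu R_d(1)=c_\gamma\mu(1)$. As $\sigma_d^2(0)\to0$ with $\sigma_d^2(1)$ fixed, $V(\omega^{1,\nu})/V_{\rm np}\to c_\gamma^2$.

(b) As $\gamma\uparrow1$, every row of $R_d$ converges to the stationary law of $P_d$, which is positive. Take $c_\gamma:=\min_{d,s,s'}R_d(s,s')/\mu R_d(s')$.
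\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
By Lemma~\ref{lem:norm} and the bounds on $\sigma_d^2$, a balanced pair has finite variance if and only if $|\omega_1|_2<\infty$. Taking $\omega_1=\mu$ gives $V_0<\infty$. Taking $\nu=\eta$ shows that $|\eta M_\lambda|_2<\infty$ implies $V_\lambda<\infty$.

Conversely, suppose $|\eta M_\lambda|_2=\infty$. Then $\bar\gamma>0$, since $\eta\le C\mu$. For every probability measure $\nu$, Condition~\ref{c:irr} gives
\[
\nu M_\lambda\ge\bar\gamma^j\,\nu P_1^jM_\lambda\ge c\bar\gamma^j\,\eta M_\lambda ,
\]
so $|\nu M_\lambda|_2=\infty$. Lemma~\ref{lem:moment} gives the threshold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
First let $a>1/2$. By Lemma~\ref{lem:tilt}, the model $\QQ(n^{-a},n^{-a},(0,1))$ has $\Delta_\lambda\equiv0$, and its $n$-sample likelihood ratio to $\PP_{n^{-a}}$ tends to one in probability. The claim follows.

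Now let $1-1/p_\lambda<a\le1/2$, which forces $\bar\gamma>0$. Write $\omega_1:=\eta M_\lambda$, and note that $\omega_1\ll\mu$.

\smallskip\noindent\textbf{Rare sets with large occupancy.}
Suppose that $\omega_1(B)\le C\mu(B)^a$ for all $B$. Taking $B=\{d\omega_1/d\mu>x\}$ gives $\mu(B)\le(C/x)^{1/(1-a)}$. Then $|\omega_1|_p<\infty$ for all $p<1/(1-a)$, which contradicts Lemma~\ref{lem:moment} because $p_\lambda<1/(1-a)$. Hence there are sets $B_j$ with $\mu(B_j)>0$ and
\[
\omega_1(B_j)/\mu(B_j)^a\to\infty .
\]
Since $\omega_1(B_j)\le1$, we have $\mu(B_j)\to0$.

\smallskip\noindent\textbf{Canceling the effect at every state.}
Let $\QQ=\QQ(\theta,\delta,(0,\ind_B))$, so that $\Delta_\lambda^\QQ=\theta-\delta M_\lambda^\QQ\ind_B$. Let $t_B$ be the first time $t\ge0$ at which the treated chain is in $B$. The kernels $P_1^\QQ$ and $P_1$ agree outside $B$, so $t_B$ has the same law under both. For every initial state $s$,
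\[
M_\lambda^\QQ\ind_B(s)\ge(1-\bar\gamma)E_s\bar\gamma^{\,t_B}\ge(1-\bar\gamma)M_\lambda\ind_B(s)\ge c\,\omega_1(B),
\qquad c:=(1-\bar\gamma)\bar\gamma^k\epsilon .
\]
The second inequality uses $(1-\bar\gamma)\sum_t\bar\gamma^t\ind_B(S_t)\le\bar\gamma^{\,t_B}$. The third uses $M_\lambda\ge\bar\gamma^kP_1^kM_\lambda$ and Condition~\ref{c:mix}. Thus $\QQ\in\cN_\lambda$ when $\delta=\theta/\{c\,\omega_1(B)\}$.

\smallskip\noindent\textbf{Indistinguishability.}
Set $n_j:=\lceil1/\mu(B_j)\rceil$, $\theta_j:=n_j^{-a}$ and $\delta_j:=\theta_j/\{c\,\omega_1(B_j)\}$. Since $\theta_j\le\mu(B_j)^a$, we have $\delta_j\to0$. For large $j$, the tilted model is therefore well defined, belongs to $\cN_\lambda$, and has rewards bounded by $\bar Y$. Its kernels differ from those of $\PP_{\theta_j}$ only at treated states in $B_j$, and there by $O(\delta_j)$ in total variation. Coupling transition by transition bounds the total variation distance between the two samples by
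\[
Cn_j\delta_j\,m_1(B_j)\le C'n_j\delta_j\,\mu(B_j)\to0 .
\]
An honest test thus has power at most $\alpha+o(1)$ along $(n_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
We use only the first transition of each trajectory. Round rewards at random to $\pm\bar Y$ while preserving their means. This leaves $\Delta_\lambda$ unchanged in every model, so from now on all rewards take these two values.

Consider the fine cells $z=(s,d,y,s')$ and the coarse cells $x=(s,d)$, and write $z\in x$ when $z$ refines $x$. Let $\hat\pi$ denote empirical cell frequencies, and set $\delta_n:=2\sqrt{(\log n)/n}$. Call a model with cell probabilities $\pi$ \emph{compatible} if $|\sqrt{\hat\pi}-\sqrt\pi|\le\delta_n$ in every fine and coarse cell. The test rejects if $n\ge5/\alpha$ and no model in $\cN_\lambda$ is compatible.

\smallskip\noindent\textbf{Honesty.}
Fix one of the two partitions. The Kullback--Leibler divergence between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. By Chernoff's bound, the true model therefore violates the inequality in a given cell with probability at most $2e^{-n\delta_n^2}=2n^{-4}$. At most $n^3$ cells have $\pi\ge n^{-3}$, and together they contribute at most $2/n$.

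A cell with $\pi<n^{-3}$ can violate the inequality only if it is observed at least twice. This happens for some such cell with probability at most $\binom n2n^{-3}\le1/(2n)$. Summing over both partitions, the true model is compatible with probability at least $1-5/n$. Hence the test is honest.

\smallskip\noindent\textbf{Distance between compatible models.}
Fix $b\in(a,a_\lambda)$. Suppose that $\PP_{n^{-a}}$ and $\QQ$ are both compatible, with cell probabilities $\pi$ and $\pi'$. Then $|\sqrt\pi-\sqrt{\pi'}|\le2\delta_n$ in every cell. Let
\[
\mathrm{tv}(x):=\sum_{y,s'}\{K_d(y,s'\mid s)-K_d^\QQ(y,s'\mid s)\}_+\le1 .
\]
For $z\in x$, we have $\pi(x)(K_d-K_d^\QQ)=\pi(z)-\pi'(z)+\{\pi'(x)-\pi(x)\}K_d^\QQ$. Therefore
\begin{align*}
\pi(x)\,\mathrm{tv}(x)
&\le\sum_{z\in x}\{\pi(z)-\pi'(z)\}_++\min\big[\pi(x),\{\pi'(x)-\pi(x)\}_+\big]\\
&\le\sum_{z\in x}\min\{\pi(z),4\delta_n\sqrt{\pi(z)}\}+\min\{\pi(x),8\delta_n\sqrt{\pi(x)}\}\\
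&\le C\delta_n^{2b}\sum_{z\in x}\pi(z)^{1-b}.
\end{align*}
For the coarse cell, the second line uses $\pi'-\pi\le4\delta_n\sqrt\pi+4\delta_n^2$ and considers separately the cases $\sqrt\pi\ge\delta_n$ and $\sqrt\pi<\delta_n$. The third line uses $\min(\pi,c\sqrt\pi)\le c^{2b}\pi^{1-b}$, which holds for $b\le1/2$, and the subadditivity of $\pi\mapsto\pi^{1-b}$.

\smallskip\noindent\textbf{Power.}
Choose $p\in(1,p_\lambda)$ with $b<1-1/p$, and let $p'$ be its conjugate exponent. Let $\omega=\omega^{\lambda,\eta}$ and $\rho(x):=|\omega_d(s)|/\pi(x)$. Neither depends on $n$, and $\rho\in L^p(\pi)$ by Lemmas~\ref{lem:norm} and~\ref{lem:moment}.

Apply Lemma~\ref{lem:resid} under $\PP_{n^{-a}}$ with $f=q_0^\QQ$ and $g=\Delta_\lambda^\QQ/(1-\bar\gamma)$. The residual $\xi^{f,g}$ is bounded by a constant depending only on $(\bar Y,\gamma)$, and it has conditional mean zero under $\QQ$. Hence $|e_d^{f,g}(s)|\le C\,\mathrm{tv}(x)$. By H\"older's inequality,
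\[
|n^{-a}-\eta\Delta_\lambda^\QQ|
\le C\delta_n^{2b}\sum_x\sum_{z\in x}\rho(x)\pi(z)^{1-b}
\le C\delta_n^{2b}\|\rho\|_{L^p(\pi)}\Big\{\sum_z\pi(z)^{1-bp'}\Big\}^{1/p'}.
\]
Here $1-bp'>0$, and $\pi(z)\le\min\{\mu(s),\kappa\mu(s')\}\le\{\kappa\mu(s)\mu(s')\}^{1/2}$. The tail condition on $\mu$ bounds the last sum uniformly in $n$.

Since $\delta_n^{2b}=o(n^{-a})$, for large $n$ every compatible $\QQ$ has $\eta\Delta_\lambda^\QQ>0$ and so lies outside $\cN_\lambda$. The test then rejects whenever the true model is compatible, which has probability at least $1-5/n$.
\end{proof}

\end{document}
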